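# A Short Proof of the Variable-share Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herbster and Warmuth showed that, for losses in $[0,1]$, their VARIABLE-SHARE Algorithm tracks the best sequence of experts with an additional loss that does not depend on the number of trials. We derive their theorem from one inequality about a single trial. The inequality concerns the weight of one expert plus a fixed multiple of the total weight, and it follows by comparing two chords of a concave function. The algorithm and the hypotheses are unchanged. The resulting bound implies both the original bound and Vovk's sharper one. We also extend the argument to non-uniform sharing, and show that its cost per shift is the best possible for this algorithm.

**Keywords:** on-line learning, experts, shifting, potential functions, amortized analysis

## 1. Introduction

A learner has to predict a sequence of outcomes with the help of $n$ experts. In each of $\ell$ trials it sees what the experts predict, makes its own prediction, and then sees the outcome. The learner and the experts are charged by the same loss function. Since no single expert need be good throughout, the learner is compared to a *partition* $\mathcal P$, which cuts the sequence $S$ of trials into $k+1$ segments and follows one expert in each.

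Herbster and Warmuth (1998) gave two algorithms for this problem, building on the multiplicative updates of Littlestone and Warmuth (1994) and Vovk (1998). The FIXED-SHARE Algorithm is easy to analyze, but its bound grows with $\ell$. Their main theorem (their Theorem 2) removes this dependence for losses in $[0,1]$. It states that the total loss of the VARIABLE-SHARE Algorithm satisfies

$$
L(S,A)\le c\ln n+c\Big[\eta+\ln\frac1{1-\alpha}\Big]L(\mathcal P)+ck\Big[\eta+\ln\frac1\alpha+\ln\frac1{1-\alpha}+\ln(n-1)\Big]. \tag{1}
$$

Here $L(\mathcal P)$ is the loss of the partition, $\alpha$ is the share parameter, and $c$ and $\eta$ are constants associated with the loss function.

The obstacle to proving (1) is that an expert shares weight only when it incurs loss. When the partition shifts, the new expert may have almost no weight. The weight it needs may arrive late, in many small pieces, or never. The original proof handles this with six lemmas (Lemmas 4–9). It waits until the old expert has accumulated a unit of loss, adds up the pieces transferred in the meantime, and replaces the partition by a "collapsed" one when the wait outlasts a segment.

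Vovk (1999) interpreted the share algorithms as mixtures over random sequences of experts and improved the last term of (1). See also Cesa-Bianchi and Lugosi (2006, Section 5.2). That approach requires an estimate of how well the random sequence follows the partition. When the losses are small, every individual sequence with a shift is improbable, so the delayed shifts still have to be accounted for. Other short analyses treat FIXED-SHARE and its relatives, whose sharing rate does not depend on the losses (Bousquet & Warmuth, 2002; Cesa-Bianchi, Gaillard, Lugosi & Stoltz, 2012; Koolen & de Rooij, 2013; Adamskiy, Koolen, Chernov & Vovk, 2016). They do not give (1).

Our proof credits the new expert at once with the weight that it has yet to receive. We follow the quantity

$$
(\text{weight of expert } i)+\kappa\cdot(\text{total weight})
$$

for a suitable constant $\kappa$. When another expert incurs loss, the first term gains at least what the second term loses. Moreover, this quantity is always within a constant factor of the total weight, so we can change $i$ in any trial for a fixed price. There are no waiting times, no sums over shift times, and no changes to the partition.

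The closest earlier idea is due to Blum and Burch (2000).¹ They modified the algorithm so that the weight shared is, by definition, a fixed fraction of the weight removed by the losses. They then argued that the total weight cannot fall far within a segment without feeding the good expert. Their result concerns a different update and does not imply (1). What we add is that the original update already shares *at least* a fixed multiple of the weight removed, and that the quantity above turns this fact into an invariant with the exact constant.

Sections 2–4 give the notation, the algorithms, and the standard relation between loss and total weight. Section 5 recalls the Fixed-share proof for comparison. Section 6 proves (1). Section 7 treats non-uniform sharing, and Section 8 gives a matching lower bound. For the main theorem, only Lemma 1, Lemma 2 and Theorem 2 need to be read.

## 2. Preliminaries

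There are $n\ge2$ experts. In trial $t$, expert $i$ predicts $x_{t,i}$, the algorithm $A$ predicts $\hat y_t$, and the outcome is $y_t$. All of these lie in $[0,1]$. The sequence $S$ of examples $(\mathbf x_t,y_t)$, $1\le t\le\ell$, is arbitrary. For a nonnegative loss function $L$ we write

$$
L_{t,i}=L(y_t,x_{t,i}),\qquad L(S,A)=\sum_{t=1}^{\ell}L(y_t,\hat y_t).
$$

A *partition* $\mathcal P$ with $k$ shifts consists of times $1=t_0<t_1<\dots<t_{k+1}=\ell+1$ and experts $e_0,\dots,e_k$ with $e_{m-1}\ne e_m$. It follows expert $e_m$ on the segment $t_m\le t<t_{m+1}$, and its loss is

$$
L(\mathcal P)=\sum_{m=0}^{k}\ \sum_{t=t_m}^{t_{m+1}-1}L_{t,e_m}.
$$

## 3. The Algorithms

Figure 1 states the two algorithms of Herbster and Warmuth.

> **Parameters:** $\eta>0$ and $0<\alpha<1$.²
>
> **Initialization:** $w_{1,i}=1/n$ for all $i$.
>
> **Prediction:** $\hat y_t=\mathbf{pred}(\mathbf w_t/W_t,\mathbf x_t)$, where $W_t=\sum_i w_{t,i}$.
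>
> **Loss Update:** The weight of each expert $j$ is multiplied by $e^{-\eta L_{t,j}}$.
>
> **Share Update:** Simultaneously, each expert $j$ divides a fraction of its remaining weight equally among the other experts. The result is $\mathbf w_{t+1}$. The fraction is $\alpha$ for FIXED-SHARE and $1-(1-\alpha)^{L_{t,j}}$ for VARIABLE-SHARE.

*Figure 1.* The two share algorithms.

Put $\beta=e^{-\eta}$ and $\gamma=(1-\alpha)\beta$, so that $0<\gamma<\beta<1$. A whole trial of VARIABLE-SHARE is then

$$
w_{t+1,i}=\gamma^{L_{t,i}}w_{t,i}+\sum_{j\ne i}\frac{\beta^{L_{t,j}}-\gamma^{L_{t,j}}}{n-1}\,w_{t,j}. \tag{2}
$$

Sharing only moves weight between experts, so both algorithms satisfy

$$
W_{t+1}=\sum_j\beta^{L_{t,j}}w_{t,j}. \tag{3}
$$

## 4. Prediction Functions and Proof Techniques

The prediction function enters only through the following hypothesis, which is that of the original theorem.

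**DEFINITION 1** (Haussler, Kivinen & Warmuth, 1998; Vovk, 1998). *Let $c,\eta>0$. The pair $L$, $\mathbf{pred}$ is $(c,\eta)$-realizable if every probability vector $\mathbf v$ and every example $(\mathbf x,y)$ satisfy*

$$
L(y,\mathbf{pred}(\mathbf v,\mathbf x))\le-c\ln\sum_i v_ie^{-\eta L(y,x_i)}.
$$

The next lemma is standard. It reduces every loss bound to a lower bound on the final total weight.

**LEMMA 1.** *If $L$ and $\mathbf{pred}$ are $(c,\eta)$-realizable, then $L(S,A)\le-c\ln W_{\ell+1}$.*

**Proof:** Definition 1 and (3) give $L(y_t,\hat y_t)\le-c\ln(W_{t+1}/W_t)$. Sum over $t$ and use $W_1=1$. ∎

## 5. Fixed-share Analysis

For FIXED-SHARE it suffices to follow the weight of the partition's current expert. This is Herbster and Warmuth's argument, and we claim nothing new for it.

**THEOREM 1.** *If $L$ and $\mathbf{pred}$ are $(c,\eta)$-realizable, then for every $S$ and every partition $\mathcal P$ with $k$ shifts, FIXED-SHARE satisfies*

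$$
L(S,A)\le c\ln n+c\eta L(\mathcal P)+c(\ell-k-1)\ln\frac1{1-\alpha}+ck\ln\frac{n-1}{\alpha}.
$$

**Proof:** The weight we follow starts at $1/n$, and the Loss Updates contribute a factor $\beta^{L(\mathcal P)}$ in all. Among the first $\ell-1$ Share Updates, the $k$ at the shifts pass a fraction $\alpha/(n-1)$ of it to the next expert. The others leave a fraction $1-\alpha$ in place. Hence $W_{\ell+1}\ge\frac1n\beta^{L(\mathcal P)}(1-\alpha)^{\ell-k-1}\big(\frac{\alpha}{n-1}\big)^k$, and Lemma 1 applies. ∎

## 6. Variable-share Analysis

From now on $L$ takes values in $[0,1]$. In place of the weight of expert $i$ we follow its *potential*

$$
\Phi_{t,i}=w_{t,i}+\kappa W_t,\qquad\text{where}\qquad \kappa=\frac{\beta-\gamma}{(n-1)(1-\beta)}=\frac{\alpha}{(n-1)(e^\eta-1)}.
$$

**LEMMA 2.** *For every trial $t$ and every expert $i$, we have $\Phi_{t+1,i}\ge\gamma^{L_{t,i}}\,\Phi_{t,i}$.*

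**Proof:** For $r\in[0,1]$ the function $z\mapsto z^r$ is concave, so its chord over $[\gamma,\beta]$ is at least as steep as its chord over $[\beta,1]$:

$$
\frac{\beta^r-\gamma^r}{\beta-\gamma}\ge\frac{1-\beta^r}{1-\beta},
\qquad\text{that is,}\qquad
\frac{\beta^r-\gamma^r}{n-1}+\kappa\beta^r\ge\kappa. \tag{4}
$$

Add $\kappa$ times (3) to (2). For $j\ne i$, the coefficient of $w_{t,j}$ is at least $\kappa$, by (4) with $r=L_{t,j}$. Since $\gamma<\beta<1$, we get

$$
\Phi_{t+1,i}\ \ge\ \big(\gamma^{L_{t,i}}+\kappa\beta^{L_{t,i}}\big)w_{t,i}+\kappa\sum_{j\ne i}w_{t,j}\ \ge\ \gamma^{L_{t,i}}\,\Phi_{t,i}. \tag{5}
$$

∎

**THEOREM 2.** *Let $L$ take values in $[0,1]$, and let $L$ and $\mathbf{pred}$ be $(c,\eta)$-realizable. Then for every $S$ and every partition $\mathcal P$ with $k$ shifts, VARIABLE-SHARE satisfies*

$$
L(S,A)\le c\ln n+c\Big[\eta+\ln\frac1{1-\alpha}\Big]L(\mathcal P)+ck\ln\Big(1+\frac{(n-1)(e^\eta-1)}{\alpha}\Big). \tag{6}
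$$

*In particular, (1) holds.*

**Proof:** Follow the potential of the partition's current expert, using Lemma 2 in every trial. At time $t$ all potentials lie between $\kappa W_t$ and $(1+\kappa)W_t$, so passing to another expert retains at least a fraction $\kappa/(1+\kappa)$. Therefore

$$
(1+\kappa)W_{\ell+1}\ \ge\ \Phi_{\ell+1,e_k}\ \ge\ \Big(\frac1n+\kappa\Big)\,\gamma^{L(\mathcal P)}\Big(\frac{\kappa}{1+\kappa}\Big)^k. \tag{7}
$$

As $\frac1n+\kappa\ge\frac{1+\kappa}{n}$, Lemma 1 gives (6). Since $1\le(n-1)/\alpha$, the argument of the last logarithm in (6) is at most $(n-1)e^\eta/\alpha$, which gives (1). ∎

This completes the proof of the main theorem. In our notation, Vovk's bound, as reported in Note 4 of Herbster and Warmuth (1998), charges $c\ln(n-1+1/\kappa)$ per shift, whereas (6) charges $c\ln(1+1/\kappa)$. The other terms are the same. Thus (6) equals his bound for $n=2$ and has a smaller cost per shift for $n>2$.

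Tuning $\alpha$ gives the familiar form of the result.

**COROLLARY 1.** *Under the hypotheses of Theorem 2, let $\hat k,\hat L>0$ and $\alpha=\hat k/(\hat k+\hat L)$. If $L(\mathcal P)\le\hat L$, then*

$$
L(S,A)\le c\ln n+c\eta L(\mathcal P)+ck\Big[\eta+\ln(n-1)+\ln\Big(1+\frac{\hat L}{\hat k}\Big)\Big]+c\hat k.
$$

**Proof:** In (6), use $\ln\frac1{1-\alpha}=\ln(1+\hat k/\hat L)\le\hat k/\hat L$, and bound the last logarithm by $\ln((n-1)e^\eta/\alpha)$. ∎

## 7. Proximity-variable-share Analysis

Herbster and Warmuth also allow non-uniform sharing. The initial weights form a positive probability vector $\lambda^0$. Expert $j$ sends a fraction $\lambda_{j,i}>0$ of what it shares to expert $i$, where $\sum_{i\ne j}\lambda_{j,i}=1$. Thus $\lambda_{j,i}$ replaces $1/(n-1)$ in (2), while (3) and Lemma 1 still hold. Our argument carries over if the potential discounts each weight according to how far it has to travel.

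**THEOREM 3.** *Let $\delta=(\beta-\gamma)/(1-\gamma)$. Under the hypotheses of Theorem 2, PROXIMITY-VARIABLE-SHARE satisfies*

$$
L(S,A)\le c\ln\frac1{\lambda^0_{e_0}}+c\Big[\eta+\ln\frac1{1-\alpha}\Big]L(\mathcal P)+c\sum_{m=1}^k\ln\frac1{\delta\lambda_{e_{m-1},e_m}}.
$$

**Proof:** Label each edge $j\to h$, $j\ne h$, with $\delta\lambda_{j,h}<1$. Let $d_{j,i}\le1$ be the largest product of labels along a path from $j$ to $i$, with $d_{i,i}=1$. Put $\Psi_{t,i}=\sum_jd_{j,i}w_{t,j}$. With $r=L_{t,j}$, the coefficient of $w_{t,j}$ in $\Psi_{t+1,i}$ is

$$
\gamma^rd_{j,i}+(\beta^r-\gamma^r)\sum_{h\ne j}\lambda_{j,h}d_{h,i}.
$$

For $j=i$ this is at least $\gamma^r$. For $j\ne i$, the first edge of a best path shows that the sum is at least $d_{j,i}/\delta$. Concavity of $z^r$ at the point $\beta=\delta+(1-\delta)\gamma$ gives $\beta^r-\gamma^r\ge\delta(1-\gamma^r)$, so the coefficient is at least $d_{j,i}$. Hence $\Psi_{t+1,i}\ge\gamma^{L_{t,i}}\Psi_{t,i}$.

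Appending an edge to each path shows that $\Psi_{t,i'}\ge\delta\lambda_{i,i'}\Psi_{t,i}$ for $i'\ne i$. Following the partition as before,

$$
W_{\ell+1}\ge\Psi_{\ell+1,e_k}\ge\lambda^0_{e_0}\,\gamma^{L(\mathcal P)}\prod_{m=1}^k\delta\lambda_{e_{m-1},e_m},
$$

and Lemma 1 applies. ∎

Since $1/\delta\le e^\eta/\alpha$, this implies Theorem 6 of Herbster and Warmuth (1998).³

## 8. Lower Bounds

We return to uniform sharing and show that $\Phi$ determines the worst case of the algorithm exactly. One small refinement is needed. Let $\gamma_*=\beta(1-\alpha)^{1/(1+\kappa)}$. The weighted arithmetic-geometric mean inequality gives $\gamma^r+\kappa\beta^r\ge(1+\kappa)\gamma_*^r$. So the right-hand sides of (5) and (7) remain valid lower bounds with $\gamma_*$ in place of $\gamma$. Under the hypotheses of Theorem 2 we obtain

$$
L(S,A)\le c\ln\frac{1+\kappa}{1/n+\kappa}+c\,L(\mathcal P)\ln\frac1{\gamma_*}+ck\ln\Big(1+\frac1\kappa\Big). \tag{8}
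$$

**THEOREM 4.** *Fix $n\ge2$, $\eta>0$ and $0<\alpha<1$, and let $c=1/\eta$. There is a $(c,\eta)$-realizable pair $L$, $\mathbf{pred}$, with losses in $[0,1]$, that has the following property. For every integer $k\ge0$ and real $\Lambda\ge0$, the supremum of the loss of VARIABLE-SHARE, over all sequences having a partition with $k$ shifts and $L(\mathcal P)=\Lambda$, equals the right-hand side of (8).*

**Proof:** Let $\mathbf{pred}(\mathbf v,\mathbf x)=\mathbf v\cdot\mathbf x$, and define $L$ by $\beta^{L(y,x)}=1-(1-\beta)|y-x|$. This expression is concave in $x$, so the pair is $(1/\eta,\eta)$-realizable. For $y=0$ it is affine in $x$. We take all outcomes to be $0$. Then Lemma 1 holds with equality, and the experts can be given arbitrary losses in $[0,1]$.

A *run on $i$* is a block of $M$ trials in which expert $i$ has loss $0$ and all other experts have loss $1$. Since (4) is an equality at $r=1$, the potential of $i$ keeps a constant value $\Phi$ during the run. The combined weight of the other experts is multiplied by at most $\beta$ in each trial. As $M\to\infty$, the run therefore leaves weight $\Phi/(1+\kappa)$ on $i$ and none elsewhere. The updates are linear maps, so we may take this limit separately in each of finitely many runs.

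Fix an integer $N>\Lambda$ and experts $e_0,\dots,e_k$ with $e_{m-1}\ne e_m$. The sequence has three stages, whose effects as $M\to\infty$ are as follows.

1. A run on $e_0$ leaves total weight $(1/n+\kappa)/(1+\kappa)$.
2. Next come $N$ blocks. Each consists of one trial in which $e_0$ has loss $\Lambda/N$ and the others have loss $1$, followed by a run on $e_0$. Each block multiplies the total weight by $(\gamma^{\Lambda/N}+\kappa\beta^{\Lambda/N})/(1+\kappa)$.
3. Last come runs on $e_1,\dots,e_k$. Each multiplies the total weight by $\kappa/(1+\kappa)$.

The partition that follows $e_0$ in the first two stages and then $e_1,\dots,e_k$ has $k$ shifts and loss $\Lambda$. Each factor in the second stage equals $1+\frac{\Lambda}{N}\ln\gamma_*+O(N^{-2})$, so their product tends to $\gamma_*^\Lambda$ as $N\to\infty$. Thus $L(S,A)=-c\ln W_{\ell+1}$ comes arbitrarily close to the upper bound (8). ∎

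In particular, the cost per shift in Theorem 2 cannot be lowered under the hypotheses of that theorem.

## 9. Conclusion

Once a multiple of the total weight is added to the weight being followed, VARIABLE-SHARE can be analyzed in the same way as FIXED-SHARE, with one factor for each trial and one for each shift. The assumption that the losses are at most one is used in a single place, the concavity of $z^r$ in (4). Theorem 4 is in the spirit of the exact analysis of FIXED-SHARE by Adamskiy et al. (2016). It concerns this algorithm under the general realizability hypothesis, and it does not exclude better bounds for other algorithms or for a particular loss such as the square loss.

## Notes

1. Our summaries of the arguments in Vovk (1999), Blum and Burch (2000) and Cesa-Bianchi and Lugosi (2006) are from recollection and were not rechecked against the full texts. No proof here depends on them.
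2. The endpoints $\alpha\in\{0,1\}$ are immediate. With the conventions $0\cdot\infty=0$ and $0^0=1$, the right-hand side of (1) is then finite only if $k=0$ and either $\alpha=0$ or $L(\mathcal P)=0$. In these cases $e_0$ never shares, so $W_{\ell+1}\ge\beta^{L(\mathcal P)}/n$ and Lemma 1 gives (1). The proof of Theorem 1 needs no change.
3. The terms $\ln\lambda$ printed in that theorem must be read as $c\ln(1/\lambda)$. This is the reading under which uniform sharing gives back (1), as its authors state.
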